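\documentclass[a4paper,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\dist}{\varDelta^{\phi}}
\newcommand{\zh}{z^{\mathrm{h}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wj}{\mathbf{W}^{(-j)}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\begin{frontmatter}

\title{The Bag-of-Paths Distance from a Single Linear Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work gives a short proof of the main result of Fran\c{c}oisse, Kivim\"aki, Mantrach, Rossi and Saerens on the bag-of-paths potential distance. On a finite, strongly connected graph with non-negative edge costs, not all zero, this distance is a metric. Its triangle inequality is tight exactly when the middle node lies on every path between the other two, in both directions. It tends to the symmetrized shortest path cost at low temperature and to half the commute cost at high temperature. We obtain these properties by writing out the identity $\uu=\mathbf{M}^{-1}\mathbf{M}\uu$ for one matrix $\mathbf{M}$ and three vectors $\uu$. The argument needs no decomposition of paths, no normalization of path likelihoods and no differentiation of an infinite sum. The soft Bellman-Ford formula, the surprisal distance, priors on nodes and, for undirected graphs, the resistance limit follow in a few more lines.
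\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{General introduction}

Many methods of network analysis start from a distance between nodes. The shortest path distance looks only at the best route. The commute cost distance averages over the routes of a random walker who ignores the costs. The \textbf{bag-of-paths} framework of Fran\c{c}oisse et al.\ \cite{BoP} lies between the two: it discounts the random walk likelihood of each path exponentially in its cost, at a rate $\theta$ called the inverse temperature.

The main theoretical result of \cite{BoP} concerns the resulting \textbf{potential distance}, also known as the free energy distance \cite{Kivimaki}. On a finite, strongly connected graph with non-negative costs, not all zero, it is a graph-geodetic metric. Its two limits in $\theta$ are the symmetrized shortest path cost and half the commute cost. The purpose of this paper is to simplify the proof of that result.

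\subsection{Deriving the properties from one identity}

The existing proofs treat the metric properties by cutting paths into pieces, and the limits by a separate analytic argument. Here, one node is made absorbing, and the fundamental matrix of the absorbed walk is multiplied by its own inverse. This gives a linear identity valid for every vector. Substituting a column of the unabsorbed fundamental matrix gives the metric and geodetic properties. Substituting the exponentiated shortest path costs gives one limit, and substituting the constant vector gives the other.

\subsection{Contributions and organization of the paper}

Under the assumptions just stated, this work provides:
\begin{itemize}
\item A self-contained proof of the result of \cite{BoP}, covering directed graphs and edges of zero cost. Beyond one-variable calculus, it uses only a geometric series of matrices and the continuity of matrix inversion.
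\item A common deduction of the metric property for the surprisal distance and for the distances with priors on nodes, which are finite when the priors are positive.
\end{itemize}
The properties are known and the identity is classical. The contribution is the reduction of all the former to the latter.

Section \ref{sec:background} reviews earlier proofs and fixes the notation. Section \ref{sec:identity} derives the identity, Section \ref{sec:distance} states the theorem, and Section \ref{sec:priors} treats priors. Section \ref{sec:conclusion} concludes. The whole proof of the theorem consists of Subsection \ref{sec:derivation} and the four short arguments in \ref{app:series} to \ref{app:commute}.

\section{Related work, background, and notation}
\label{sec:background}

\subsection{Related work}

In \cite{BoP}, the closed form for hitting paths, the triangle inequality and its equality case are obtained by splitting paths at their first visit to a node. The shortest complete version of this argument that we know is earlier and is due to Chebotarev \cite[Theorem 6]{Bottleneck}; see also Guex et al.\ \cite[Section 4.3]{Guex}. Our Equation (\ref{eq:defect}) is the formula that Chebotarev reaches through two bijections between sets of paths. We pass from it to a symmetric metric exactly as he does \cite[Theorems 1 and 2]{Bottleneck}. The underlying inequality is also known as the path product property of inverse M-matrices, where it is studied algebraically, with minors and Schur complements \cite{Johnson,McDonald}. Kivim\"aki et al.\ \cite{Kivimaki} derive the closed form from the Sherman-Morrison formula.

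Each limit is proved twice in \cite{BoP}. The shorter proofs rest on a preliminary result, that the likelihoods of hitting paths sum to one. They then estimate, or differentiate, a series indexed by these paths. This amounts to studying the Laplace transform of the first-passage cost, as Hashimoto et al.\ \cite{Hashimoto} do for hitting times. The longer proofs pass to the limit in a nonlinear recurrence, following \cite{Tahbaz}. The closest precedent for our treatment of $\theta\to0^{+}$ is in Chebotarev's study of the related walk distances \cite[Theorem 4]{Walk}, where the inverse of a node-deleted matrix is expanded to first order. Here the continuity of the inverse is enough. The fundamental matrix of the absorbed walk is also central in Bavaud and Guex \cite{Bavaud}.

Table \ref{tab:comparison} compares the present proof with the shortest one that we can assemble from these works. Both need the convergence of a matrix geometric series. After that, the separate arguments in the middle column are replaced by substitutions into one equation.

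\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.25\textwidth}p{0.41\textwidth}p{0.23\textwidth}}
\toprule
Property & Earlier argument & Vector in Eq.\ (\ref{eq:identity}) \\
\midrule
Closed form, metric, geodetic property & Two first-visit bijections \cite{Bottleneck} & $u_l=z_{lk}$ \\
\addlinespace
Limit $\theta\to\infty$ & Normalization of the likelihoods, then bounds on the path series \cite{BoP} & $u_l=\exp[-\theta d(l,j)]$ \\
\addlinespace
Limit $\theta\to0^{+}$ & Normalization, then termwise differentiation of the path series \cite{BoP} & $u_l=1$ \\
\bottomrule
\end{tabular}
\caption{The earlier arguments and the substitutions that replace them.}
\label{tab:comparison}
\end{table}

\subsection{Background and notation}
\label{sec:notation}

Throughout, $G$ is a strongly connected directed graph on $n\ge2$ nodes. Each edge $i\to j$ has an affinity $a_{ij}>0$ and a finite cost $c_{ij}\ge0$, and at least one edge has a positive cost. We put $a_{ij}=0$ when there is no edge. The graph is \emph{undirected} if affinities and costs are symmetric. The vector of ones is $\e$, and $\e_k$ is the $k$th basis vector.

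The natural random walk has transition matrix $\mathbf{P}$ with entries $p_{ij}=a_{ij}/\sum_r a_{ir}$. For $\theta\ge0$, the matrix $\W$ has entries
\begin{equation}
w_{ij}=p_{ij}\exp[-\theta c_{ij}]
\end{equation}
on edges and zero elsewhere. Thus $\W=\mathbf{P}$ at $\theta=0$. Sums involving costs always run over edges only.

A path $\wp$ may repeat nodes and may have length zero. Its cost $\tilde c(\wp)$ is the sum of its edge costs, and its likelihood $\tilde\pi(\wp)$ is the product of its transition probabilities. Its \emph{weight} is the product of its entries of $\W$, namely $\tilde\pi(\wp)\exp[-\theta\tilde c(\wp)]>0$. A path is \emph{hitting} if its last node occurs in it only once.

The least cost of a path from $i$ to $j$ is $d(i,j)$. The expected cost paid by the natural random walk from $i$ until it first reaches $j$ is $m(i,j)$, with $m(j,j)=0$. The \textbf{commute cost} is $m(i,j)+m(j,i)$.

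We use one standard fact about absorbing chains \cite{Kemeny}, proved in \ref{app:series}.

\begin{lemma}
Let $\B$ be a non-negative $n\times n$ matrix with row sums at most $1$. Suppose that from each index, a row with sum less than $1$ can be reached in zero or more steps along positive entries. Then $\sum_{t\ge0}\B^t$ converges to $(\I-\B)^{-1}$.
\end{lemma}

For $\theta>0$ the Lemma applies to $\W$, because an edge of positive cost makes its row sum less than $1$. This defines the \textbf{fundamental matrix}
\begin{equation}
\Z=(\I-\W)^{-1}=\sum_{t\ge0}\W^t .
\end{equation}
All its entries $z_{ij}$ are positive, by strong connectivity.

\section{The basic identity}
\label{sec:identity}

\subsection{Derivation of the identity}
\label{sec:derivation}

Fix a node $j$, and let $\Wj$ be $\W$ with row $j$ replaced by zeros. This zero row can be reached from every node. The Lemma therefore gives, for every $\theta\ge0$ \emph{including} $\theta=0$, a matrix
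\begin{equation}
\Y=(\I-\Wj)^{-1}=\sum_{t\ge0}(\Wj)^t ,
\label{eq:Y}
\end{equation}
whose dependence on $j$ is left implicit. By the definition of the matrix product, $y_{ik}$ is the total weight of the paths from $i$ to $k$ that use no edge leaving $j$. For $k=j$ these are the hitting paths. For $k\ne j$ they are the paths avoiding $j$. Hence $\Y$ is non-negative and, for $k\ne j$,
\begin{equation}
y_{ik}=0\iff\text{every path from $i$ to $k$ visits $j$.}
\label{eq:support}
\end{equation}

Now let $\uu$ be any vector. The vector $(\I-\Wj)\uu$ has entry $u_j$ in position $j$ and agrees with $\uu-\W\uu$ elsewhere. So row $i$ of $\uu=\Y(\I-\Wj)\uu$ reads
\begin{equation}
\boxed{\;u_i=y_{ij}\,u_j+\sum_{l\ne j}y_{il}\,[\uu-\W\uu]_l\;}
\label{eq:identity}
\end{equation}

\subsection{An intuitive interpretation of the identity}

Consider a walker who moves according to $\W$, is killed with the remaining probability, and stops at $j$. Give the walker the value $u_l$ at node $l$, and the value zero once killed. Equation (\ref{eq:identity}) says that the initial value equals the expected final value plus the expected losses on the way. It is thus a finite form of Dynkin's formula \cite{Dynkin}. The proofs do not rely on this interpretation.

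\section{The potential distance}
\label{sec:distance}

\subsection{Definition of the distance}

Following \cite{BoP}, define for $\theta>0$
\begin{equation}
\zh_{ij}=\frac{z_{ij}}{z_{jj}},\qquad
\phi(i,j)=-\frac1\theta\log\zh_{ij},\qquad
\dist_{ij}=\frac{\phi(i,j)+\phi(j,i)}{2}.
\end{equation}
The quantity $\phi$ is the \textbf{potential} and $\dist$ is the \textbf{potential distance}. Both vanish on the diagonal.

\subsection{Properties of the distance}

\begin{theorem}
Let $G$ be finite and strongly connected, with non-negative edge costs that are not all zero. The following hold for all $\theta>0$ and all nodes $i,j,k$.
\begin{enumerate}
\item[(a)] \textbf{Hitting paths have a closed form.} The total weight of the hitting paths from $i$ to $j$ is $\zh_{ij}$.

\item[(b)] \textbf{The potential obeys the triangle inequality.} We have $\phi(i,k)\le\phi(i,j)+\phi(j,k)$, with equality if and only if every path from $i$ to $k$ visits $j$.

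\item[(c)] \textbf{The potential distance is a graph-geodetic metric.} That is, $\dist$ is a metric, and $\dist_{ik}=\dist_{ij}+\dist_{jk}$ if and only if every path from $i$ to $k$ and every path from $k$ to $i$ visits $j$.

\item[(d)] \textbf{Low temperature gives shortest paths.} If $\wp^{*}$ is a least-cost path from $i$ to $j$ without repeated nodes, then
\[
d(i,j)\le\phi(i,j)\le d(i,j)+\frac1\theta\log\frac{1}{\tilde\pi(\wp^{*})}.
\]
Hence $\dist_{ij}\to(d(i,j)+d(j,i))/2$ as $\theta\to\infty$. For undirected $G$ this limit is $d(i,j)$.

\item[(e)] \textbf{High temperature gives the commute cost.} As $\theta\to0^{+}$, we have $\phi(i,j)\to m(i,j)$, and hence $\dist_{ij}\to(m(i,j)+m(j,i))/2$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are proved in \ref{app:metric}, part (d) in \ref{app:shortest} and part (e) in \ref{app:commute}. For undirected $G$, the limit in (e) is a constant multiple of the resistance distance \cite{Chandra,Kivimaki}. For completeness, \ref{app:resistance} recalls the argument.

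Part (c) uses Chebotarev's definition of a graph-geodetic distance on a directed graph \cite[Definition 3]{Bottleneck}. The wording in \cite{BoP} mentions only the paths from $i$ to $k$. That condition is the right one for $\phi$, by (b), and for $\dist$ on undirected graphs. In general both directions are needed. On the directed cycle $1\to2\to3\to1$ with unit costs, every path from $1$ to $3$ visits $2$, yet all three distances equal $3/2$.

\subsection{The soft Bellman-Ford formula}

By (a), the positive vector $\Y\e_j$ has entries $\exp[-\theta\phi(i,j)]$. By Equation (\ref{eq:Y}), it is a fixed point of the map $\mathbf{x}\mapsto\Wj\mathbf{x}+\e_j$, and the iterates of this map converge to it from any initial vector. Taking $-\frac1\theta\log$ gives the recurrence of \cite{BoP},
\begin{equation}
\phi(j,j)=0,\qquad
\phi(i,j)=-\frac1\theta\log\sum_{r}p_{ir}\exp\bigl[-\theta(c_{ir}+\phi(r,j))\bigr]\quad(i\ne j),
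\end{equation}
together with the convergence of its iteration from any real initial values. The exponential change of variables is the one familiar from linearly solvable control problems \cite{Todorov}.

\section{Extending the result to the surprisal distance and to priors on nodes}
\label{sec:priors}

Let $\mathbf{q}^{\mathrm{s}}$ and $\mathbf{q}^{\mathrm{e}}$ be probability vectors, the priors on the starting and ending nodes. The bag-of-hitting-paths probabilities of \cite{BoP} are
\begin{equation}
\mathrm{P}_{\mathrm{h}}(i,j)=\frac{q^{\mathrm{s}}_i\,\zh_{ij}\,q^{\mathrm{e}}_j}{\mathcal{Z}},
\qquad
\mathcal{Z}=\sum_{l,r}q^{\mathrm{s}}_l\,\zh_{lr}\,q^{\mathrm{e}}_r>0 .
\end{equation}
Consider the two directed quantities
\begin{equation}
-\log\mathrm{P}_{\mathrm{h}}(i,j)
\qquad\text{and}\qquad
-\frac1\theta\log\bigl(q^{\mathrm{s}}_i\,\zh_{ij}\,q^{\mathrm{e}}_j\bigr).
\label{eq:priors}
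\end{equation}
Averaging each over the two directions and setting the diagonal to zero defines, respectively, the \textbf{surprisal distance} and the \textbf{potential distance with priors}. Uniform priors give the ordinary surprisal distance.

\begin{corollary}
Under the assumptions of the Theorem, both quantities in (\ref{eq:priors}) obey the triangle inequality. Both distances are metrics when all priors are positive. If some priors vanish, the metric axioms still hold with the value $+\infty$ allowed.
\end{corollary}

The proof is in \ref{app:priors}.

\section{Conclusion}
\label{sec:conclusion}

The closed form, the metric and geodetic properties, and the two limits of the potential distance all come from Equation (\ref{eq:identity}). In each case the vector $\uu$ is chosen so that $\uu-\W\uu$ is easy to describe. It is a basis vector in the first substitution, non-negative in the second, and of order $\theta$ in the third. None of the three requires the graph to be undirected.

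\appendix
\section*{Appendix}

\section{Convergence of the geometric series}
\label{app:series}

In the telescoping sum
\[
\e-\B^n\e=\sum_{t=0}^{n-1}\B^t(\e-\B\e),
\]
all terms are non-negative. Each index reaches a row with sum less than $1$ in some number $t\le n-1$ of steps, and term $t$ is then positive at that index. So the largest row sum of $\B^n$ is some $\rho<1$, and the row sums of $\B^t$ are at most $\rho^{\lfloor t/n\rfloor}$. The series therefore converges, and multiplying it by $\I-\B$ gives $\I$. \qed

\section{First substitution: the closed form, the metric and the geodetic property}
\label{app:metric}

Take $\uu=\Z\e_k$ in Equation (\ref{eq:identity}), so that $\uu-\W\uu=\e_k$.

For $k=j$ the sum vanishes and we get $z_{ij}=y_{ij}z_{jj}$. Thus
\begin{equation}
y_{ij}=\zh_{ij},
\label{eq:closed}
\end{equation}
which is (a). For $k\ne j$ we get $z_{ik}=\zh_{ij}z_{jk}+y_{ik}$, that is,
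\begin{equation}
\zh_{ik}=\zh_{ij}\,\zh_{jk}+\frac{y_{ik}}{z_{kk}} .
\label{eq:defect}
\end{equation}
The last term is non-negative, and (\ref{eq:support}) says when it is zero. Taking $-\frac1\theta\log$ gives (b) for $k\ne j$. The case $k=j$ of (b) is trivial.

Averaging (b) for $(i,j,k)$ and for $(k,j,i)$ gives the triangle inequality for $\dist$, with equality exactly when both inequalities are tight. Finally, if $i\ne j$, the path of length zero at $i$ avoids $j$. So (b) with $k=i$ is strict, and reads $0<2\dist_{ij}$. Since $\dist$ is symmetric with zero diagonal, (c) follows. \qed

\section{Second substitution: the shortest path limit when $\theta\to\infty$}
\label{app:shortest}

Take $u_l=\exp[-\theta d(l,j)]$, so that $u_j=1$. Since $d(l,j)\le c_{lr}+d(r,j)$ on every edge,
\[
[\W\uu]_l=\sum_r p_{lr}\exp\bigl[-\theta(c_{lr}+d(r,j))\bigr]\le u_l .
\]
The sum in Equation (\ref{eq:identity}) is therefore non-negative, and $y_{ij}\le u_i$. On the other hand, a least-cost path $\wp^{*}$ without repeated nodes exists because costs are non-negative. It is a hitting path, so its weight is at most $y_{ij}$. With (\ref{eq:closed}),
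\[
\tilde\pi(\wp^{*})\exp[-\theta d(i,j)]\le\zh_{ij}\le\exp[-\theta d(i,j)] .
\]
Taking $-\frac1\theta\log$ gives (d). \qed

\section{Third substitution: the commute cost limit when $\theta\to0^{+}$}
\label{app:commute}

Let $\bar c_l=\sum_r p_{lr}c_{lr}$ be the mean cost of a step from $l$, and let $\Y^{0}$ be the value of $\Y$ at $\theta=0$. Matrix inversion is continuous, so $\Y\to\Y^{0}$ as $\theta\to0^{+}$. Take $\uu=\e$ in Equation (\ref{eq:identity}), use (\ref{eq:closed}), and divide by $\theta$. As all sums are finite,
\begin{equation}
\frac{1-\zh_{ij}}{\theta}
=\sum_{l\ne j}y_{il}\sum_r p_{lr}\,\frac{1-\exp[-\theta c_{lr}]}{\theta}
\;\longrightarrow\;
\sum_{l\ne j}y^{0}_{il}\,\bar c_l=m(i,j).
\label{eq:mean}
\end{equation}
The last equality holds because, by (\ref{eq:Y}), $y^{0}_{il}$ is the expected number of steps that the natural random walk from $i$ takes out of $l$ before reaching $j$. Hence $\zh_{ij}=1-\theta\,m(i,j)+o(\theta)$, and taking $-\frac1\theta\log$ gives (e). This completes the proof of the Theorem. \qed

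\section{For an undirected graph, the commute cost is proportional to the resistance}
\label{app:resistance}

This argument is that of Chandra et al.\ \cite{Chandra}. Let $\mathbf{D}$ be the diagonal matrix of the degrees $\sum_r a_{lr}$, and let $\mathbf{L}=\mathbf{D}(\I-\mathbf{P})$ be the Laplacian. By definition, the effective resistance is $R_{ij}=v_i-v_j$, where $\mathbf{L}\mathbf{v}=\e_i-\e_j$. Put $\kappa=\e^{\mathrm{T}}\mathbf{D}\bar{\mathbf{c}}=\sum_{l,r}a_{lr}c_{lr}>0$.

Let $\mathbf{m}_j$ have entries $m(l,j)$. The last equality in (\ref{eq:mean}) gives $[(\I-\mathbf{P})\mathbf{m}_j]_l=\bar c_l$ for $l\ne j$. So $\mathbf{L}\mathbf{m}_j$ agrees with $\mathbf{D}\bar{\mathbf{c}}$ outside position $j$. Its entries sum to zero, because $\mathbf{L}$ is symmetric and $\mathbf{L}\e=\mathbf{0}$. Hence $\mathbf{L}\mathbf{m}_j=\mathbf{D}\bar{\mathbf{c}}-\kappa\e_j$. We may therefore take $\mathbf{v}=(\mathbf{m}_j-\mathbf{m}_i)/\kappa$, which gives $m(i,j)+m(j,i)=\kappa R_{ij}$. By (e), $\dist_{ij}\to\kappa R_{ij}/2$ as $\theta\to0^{+}$. \qed

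\section{Proof of the metric property with priors on nodes}
\label{app:priors}

Let $s_{ij}$ denote either $\mathrm{P}_{\mathrm{h}}(i,j)$ or $q^{\mathrm{s}}_i\zh_{ij}q^{\mathrm{e}}_j$. In both cases $0\le s_{jj}\le1$. Multiplying $\zh_{ij}\zh_{jk}\le\zh_{ik}\zh_{jj}$, which is (b), by the priors and any normalizing factor gives
\[
s_{ij}\,s_{jk}\le s_{ik}\,s_{jj}\le s_{ik}.
\]
This is the triangle inequality for $-\log s$, and it is preserved by averaging over the two directions. For $i\ne j$, part (c) gives $s_{ij}s_{ji}=s_{ii}s_{jj}\exp[-2\theta\dist_{ij}]<1$, so the averaged quantity is positive off the diagonal. After the diagonal is set to zero, the triangle inequalities with a repeated node hold trivially and the others are unchanged. All values are finite when the priors are positive. \qed

\end{document}
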